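\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\oW}{\overline{W}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\env}[1]{\|#1\|_{\mathrm{env}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\title{Local SGD Optimizes Deep ReLU Networks of Quadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
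\maketitle

\begin{abstract}
We prove that Local GD and Local SGD (FedAvg) train a deep ReLU network to zero
loss at a linear rate once its width is quadratic in the number of samples, up to
logarithms. The data are arbitrary $\phi$-separated points, split arbitrarily into
equal shares among the clients, and all $L$ hidden layers are trained from He
initialization. For $N$ samples and $d$ outputs, width
$\widetilde O(dN^2L^2(L+1/\phi)^4)$ and
$\widetilde O(N(1+1/(L\phi))\log(1/\varepsilon))$ communication rounds suffice to
reach loss $\varepsilon$, for every number of clients and every synchronization gap.
In this setting the exponent of the sample size in the width was $16$ for Local GD
and $18$ for Local SGD. On a single machine it was $8$ for GD and $17$ for SGD. The
proof rests on a bound for the operator norm of the sample-by-neuron matrix of
activation changes, valid in every layer and uniformly near the initialization.
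\end{abstract}

\section{Introduction}

In Local SGD \cite{mcmahan}, each of $K$ clients takes $\tau$ gradient steps on its
own $n$ samples, a server averages the resulting models, and the process repeats.
The method is routinely applied to ReLU networks. Their losses are neither convex
nor smooth, so the usual convergence theory does not cover them.

Deng, Kamani and Mahdavi \cite{dkm} gave the first guarantees for deep ReLU
networks. They require width $\widetilde\Omega(Kdn^{16}L^{12}/\phi^5)$ for Local GD
and $\widetilde\Omega(Kdn^{18}L^{12}/\phi^3)$ for Local SGD, and they ask whether
these requirements can be lowered. Most of the cost is already present on one
machine. For the same network, loss and initialization, the best bounds we know of
are those of Zou and Gu \cite{zougu}, who need width of order $N^8$ for GD and
$N^{17}$ for SGD on $N$ samples. A large improvement in the federated setting
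therefore calls for a better understanding of the network itself.

\medskip\noindent\textbf{Contributions.}
Let $N=Kn$. We show that Local GD and Local SGD both converge linearly to a global
minimum when the width satisfies
\[
 m\ \ge\ \widetilde\Omega\big(d\,N^2L^2\,(L+1/\phi)^4\big).
\]
The condition is the same for the two algorithms. It does not involve $\tau$ or the
target accuracy, and it involves $K$ only through $N$. The number of communication
rounds is nearly linear in $N$ and does not grow with the depth. Taking $K=\tau=1$
improves both the widths and the iteration counts of \cite{zougu}.

The earlier analyses count the neurons that change sign for each sample, and then
add up the resulting errors. This treats the errors of different samples as if they
were aligned. We prove that they are far from aligned, because separated samples
change the signs of mostly different neurons. To use this fact beyond the first
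layer, we show that each neuron has a single perturbation radius that is valid for
all samples at once, and that these radii are small in a suitable norm. We then
extend the estimates to the case where every client holds a different model.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and
$\|\cdot\|_\Fr$ for the Frobenius norm. A parameter $W=(W_1,\dots,W_L)$ has norm
$\|W\|_\Fr^2=\sum_l\|W_l\|_\Fr^2$, which defines distances and the closed balls
$\cB(W,\omega)$. The letters $C,c$ denote positive absolute constants whose values
may change. Tildes hide logarithmic factors.

\section{Related Work}

\noindent\textbf{Local SGD.}
For smooth objectives, see \cite{stich,khaled} and the recent work \cite{patel}.
Qin, Etesami and Uribe \cite{qin} treat smooth problems in which one point minimizes
all the losses. In their convex analysis every local step makes progress towards
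that point, whatever the heterogeneity. We use an approximate form of this
observation.

\medskip\noindent\textbf{Convergence Theory of Neural Networks.}
For two-layer ReLU networks, Du et al.\ \cite{du} and Oymak and Soltanolkotabi
\cite{oymak} control sign changes through the movement of individual neurons, and
Munteanu et al.\ \cite{munteanu} reach quadratic width with a coupled
initialization. The deep setting studied here is that of Allen-Zhu, Li and Song
\cite{als} and Zou and Gu \cite{zougu}. We reuse two ideas from \cite{als}: products
of layers have norm $O(\sqrt L)$, and they contract between sparse vectors.

Smaller widths are known in other deep settings. Nguyen \cite{nguyen} analyzes GD
through a trained output layer. He needs one layer of width $N$ for a specially
scaled initialization. For a Gaussian initialization with reduced output variance
he needs width at least $N^3$, with random data and constant depth. Noy et al.\
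\cite{noy} obtain quadratic width by training a modified network with fixed
activation patterns. Chen et al.\ \cite{chen} obtain polylogarithmic width for
classification under a margin condition. None of these results applies to the
problem considered here, and ours does not imply them.

Our lower bound on the tangent kernel starts from the Hadamard power method of
\cite{oymak,nmm}. The resulting one-layer bound of order $\phi/\sqrt{\log N}$ is
known; see \cite[Remark~4.7]{brs} and the work cited there. Concentration of the
kernel with polynomial dependence on depth appears, for example, in \cite{bgw}. We
prove the versions that we need. We take from Liu et al.\ \cite{liu}, who study
smooth networks, the idea of analyzing SGD through the distance to the set of
solutions and a stopping time.

\medskip\noindent\textbf{Local (S)GD on Neural Networks.}
Huang et al.\ \cite{huang} treat Local GD on two-layer ReLU networks. The closest
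work to ours is \cite{dkm}. Like both papers, we measure client drift from the last
synchronized model. Song et al.\ \cite{song} prove linear convergence of FedAvg for
smooth pyramidal networks with one layer of width $N$, under conditions on the
initialization. Jian and Liu \cite{jian} study FedAvg as the width tends to
infinity.

\section{Problem Setup}

There are $N=Kn\ge2$ samples $(x_j,y_j)\in\RR^{d_0}\times\RR^d$, where the input
dimension $d_0$ is arbitrary. The index set $[N]$ is partitioned into sets
$S_1,\dots,S_K$ of size $n$, and $i(j)$ denotes the client that holds sample $j$.

\medskip\noindent\textbf{Deep ReLU network.}
Let $\sigma(u)=\max\{u,0\}$. The network is
\[
 h_{j,0}=x_j,\qquad g_{j,l}=W_lh_{j,l-1},\qquad h_{j,l}=\sigma(g_{j,l}),\qquad
 f(W,x_j)=Vh_{j,L},
\]
with $W_1\in\RR^{m\times d_0}$, $W_2,\dots,W_L\in\RR^{m\times m}$ and
$V\in\RR^{d\times m}$. The initial weights $W^0$ have $\mathcal N(0,2/m)$ entries
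and $V$ has $\mathcal N(0,1/d)$ entries, all independent. As in \cite{dkm}, $V$ is
not trained. Put
\[
 F_j(W)=f(W,x_j)-y_j,\qquad F=(F_1,\dots,F_N),\qquad \cL(W)=\frac1{2N}\|F(W)\|^2 .
\]
Let $D_{j,l}$ be the diagonal matrix with entries $\mathbf 1[(g_{j,l})_r\ge0]$. The
Jacobian $J_j(W)$ computed by backpropagation acts on a direction
$U=(U_1,\dots,U_L)$ by
\begin{equation}\label{eq:jac}
 a_{j,1}=U_1x_j,\qquad a_{j,l}=W_lD_{j,l-1}a_{j,l-1}+U_lh_{j,l-1},\qquad
 J_j(W)U=VD_{j,L}a_{j,L}.
\end{equation}
We write $J$ for the stacked map $(J_1,\dots,J_N)$. A superscript $0$ marks a
quantity evaluated at $W^0$.

\medskip\noindent\textbf{Algorithm description.}
Let $\oW(R)$ be the server's model after $R$ rounds, with $\oW(0)=W^0$. In the next
round, client $i$ sets $W^{(i)}(0)=\oW(R)$ and computes
\begin{equation}\label{eq:update}
 W^{(i)}(t+1)=W^{(i)}(t)-\eta\sum_{j\in S_i}\pi_{j,t}\,
 J_j\big(W^{(i)}(t)\big)^\top F_j\big(W^{(i)}(t)\big),\qquad 0\le t<\tau .
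\end{equation}
The server then sets $\oW(R+1)=\frac1K\sum_iW^{(i)}(\tau)$. In \emph{Local GD},
$\pi_{j,t}=1/n$. In \emph{Local SGD}, $(\pi_{j,t})_{j\in S_i}$ is the indicator of a
fresh uniform sample from $S_i$. We use only that each client's weights are
nonnegative, sum to one, and have conditional mean $1/n$. Minibatches of any size
are thus covered as well.

\section{Main Results}

\begin{assumption}\label{ass}
The depth satisfies $L\ge2$. For all $j\ne j'$ we have $\|x_j\|=1$, $\|y_j\|\le1$
and $\|x_j-x_{j'}\|\ge\phi$.
\end{assumption}

This is the separation assumption of \cite{dkm}, with the scale of the labels made
explicit. The condition $L\ge2$ is necessary. When $L=1$, the function
$f(W,x)-f(W,-x)$ is linear in $x$, so three antipodal pairs in a plane cannot in
general be fitted.

Fix $\delta\in(0,1/2]$ and put $\psi=\min\{\phi,1/L\}$ and $\iota=\log(m/\delta)$.
The theorems hold for a suitable large absolute constant $C_0$ and a suitable small
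absolute constant $c_0$. The conditions on the width and the step size are
\begin{equation}\label{eq:cond}
 m\ \ge\ C_0\,\frac{dN^2L^2}{\psi^4}\,\iota^9,\qquad\qquad
 0<\eta\le\frac{d}{8Lm\tau}.
\end{equation}
The rates are expressed through
\[
 \beta=\frac{4Lm}{d},\qquad
 \lambda=\frac{c_0L^2\psi\,m}{d\sqrt{\log(2N)}},\qquad
 \gamma=\frac{\eta\tau\lambda}{N},\qquad
 \kappa=\frac{N\beta}{\lambda}=\frac{4N\sqrt{\log(2N)}}{c_0L\psi}.
\]
The largest permitted step size gives $\gamma=1/(2\kappa)$.

\begin{theorem}[Local GD]\label{thm:gd}
Suppose that Assumption~\ref{ass} and \eqref{eq:cond} hold. With probability at
least $1-\delta$ over the initialization, Local GD satisfies
\[
 \cL(\oW(R))\le4\kappa\,e^{-\gamma R/20}\,\cL(W^0)\qquad\text{for all }R\ge0,
\]
and $\oW(R)$ converges to a point of zero loss.
\end{theorem}

The proof is in Appendix~\ref{app:gd}. With the largest step size, the loss falls by
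a factor $\varepsilon$ within $\lceil40\kappa\log(4\kappa/\varepsilon)\rceil$
rounds. Stochastic gradients change only the prefactor.

\begin{theorem}[Local SGD]\label{thm:sgd}
Suppose that Assumption~\ref{ass} and \eqref{eq:cond} hold. With probability at
least $1-\delta$ over the initialization and the sampling, Local SGD satisfies
\[
 \cL(\oW(R))\le\frac{16\kappa}{\delta}\,e^{-\gamma R/20}\,\cL(W^0)
 \qquad\text{for all }R\ge0,
\]
and $\oW(R)$ converges to a point of zero loss.
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. Choosing $\delta=e^{-\log^2m}$ gives the
confidence level of \cite{dkm} at a cost that is only logarithmic in $m$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Reference & Algorithm & Width & Rounds\\
\midrule
Allen-Zhu et al.\ \cite{als} & GD & $dN^{24}L^{12}\phi^{-8}$ & $N^6L^2\phi^{-2}$\\
Zou and Gu \cite{zougu} & GD & $dN^{8}L^{12}\phi^{-4}$ & $N^2L^2\phi^{-1}$\\
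Zou and Gu \cite{zougu} & SGD & $dN^{17}L^{12}\phi^{-8}$ & $N^5\phi^{-2}$\\
Deng et al.\ \cite{dkm} & Local GD & $dKn^{16}L^{12}\phi^{-5}$ &
 $n^2L^2\phi^{-1}$ (see text)\\
Deng et al.\ \cite{dkm} & Local SGD & $dKn^{18}L^{12}\phi^{-3}$ & $n^5\phi^{-2}$\\
\midrule
This paper & all four & $dN^2L^2(L+\phi^{-1})^4$ & $N\big(1+(L\phi)^{-1}\big)$\\
\bottomrule
\end{tabular}
\caption{Sufficient widths and numbers of rounds, without logarithmic factors. SGD
has batch size one. On a single machine, a round is one iteration.}
\end{table}

\noindent\textbf{Comparison to related bounds on Local SGD.}
Three points matter when reading the rows for \cite{dkm}. First, $n$ is defined
there as the sample size of one client, but the proof also uses it as the sample
size in the gradient lower bound for the pooled loss, where it plays the role of
$N$. Even on the literal reading, $N^2\le Kn^{16}$ whenever $K\le n^{14}$. Second,
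their rate for Local GD is written $e^{-\Omega(R)}$. Its proof gives a factor
$1-\Omega(\eta\tau m\phi/(dn^2))$ per round and uses $\eta\tau=O(d/(L^2m))$, which
yields the entry in the table. We do not claim a number of rounds independent of
the sample size. Third, their Local SGD theorem is stated with $\phi^{-3}$, while
its proof invokes a width proportional to $\phi^{-5}$. Our dependence is
$\phi^{-4}$.

\medskip\noindent\textbf{Comparison to related work on ReLU networks.}
Since $\phi\le2$, our width is at most $\widetilde O(dN^2L^6\phi^{-4})$. Relative to
\cite{zougu}, this saves a factor of at least $N^6L^6$ for GD and
$N^{15}L^6\phi^{-4}$ for SGD, up to logarithms. We also do not need their assumption
that the inputs share a constant coordinate.

\section{Overview of Proof Techniques}

\subsection{Main Technique}

In this subsection we suppress logarithms and the dependence on $d$, $L$ and $\phi$.
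The smallest singular value of $J^0$ is of order $\sqrt m$, so we expect a solution
at distance $\omega\approx\sqrt{N/m}$ from $W^0$. We need $\|J(W)-J^0\|\ll\sqrt m$
within that distance. One sample can have $m\omega^{2/3}$ sign changes. Summing over
the samples gives $\|J(W)-J^0\|^2\lesssim Nm\omega^{2/3}$, which would require
$m\gg N^4$. We show that $N\omega^2\ll1$ is enough, and this is $m\gg N^2$.

\medskip\noindent\textbf{One Radius per Neuron.}
Let $\rho_r$ be the largest change in the preactivation of neuron $r$ over all
samples. We prove that $\|\rho\|\lesssim\omega$ in every layer. This is immediate in
the first layer. In later layers it is not, because the lower layers send each
sample a different perturbation. We prove it for the linearized network by a union
bound over the ways of assigning samples to neurons (Lemma~\ref{lem:env}), and then
for the true network by induction on the layer (Lemma~\ref{lem:jac}).

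\medskip\noindent\textbf{Operator Norm of the Sign Changes.}
Neuron $r$ can change sign on sample $j$ only if $|(g^0_{j,l})_r|\le\rho_r$. We
split the indicator of this event into low and high frequencies. The low part is
dominated by a rank-one matrix of norm about $\sqrt{Nm}\|\rho\|$. The high parts of
separated samples are almost uncorrelated, so they contribute no factor $\sqrt N$ to
the leading term (Lemma~\ref{lem:flip}).

\medskip\noindent\textbf{Linearization at Many Local Models.}
Applying a Jacobian bound separately to each client would lose a factor $K$. We
prove the bound for tuples of local models whose total squared drift is
$O(\omega^2)$. If the drift is larger, we split the clients into groups of this
kind. The additional error is proportional to the drift, and the progress made by
the same local steps pays for it.

\subsection{Sketch of the Proof}

The following proposition contains everything that the convergence proof uses about
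the network. Put $\epsilon=1/(100\sqrt\iota)$.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass} and the width condition in \eqref{eq:cond}, there is a
radius $\omega>0$ such that the following statements hold with probability at least
$1-\delta/2$. Here $\cB=\cB(W^0,\omega)$ and $\cZ=\{Z\in\cB:F(Z)=0\}$.
\begin{enumerate}
\item[(a)] We have $\lambda\le\beta$. On $\cB$, each $F_j$ is
$\sqrt\beta$-Lipschitz and $\|J_j\|^2\le\beta$.
\item[(b)] Some $Z_0\in\cZ$ satisfies $\|Z_0-W^0\|_\Fr\le\omega/100$. Every
$W\in\cB(W^0,\omega/3)$ satisfies $\dist(W,\cZ)\le2\|F(W)\|/\sqrt\lambda$.
\item[(c)] For all $Z,W,W^{(1)},\dots,W^{(K)}\in\cB$,
\begin{multline*}
 \sum_{i=1}^K\sum_{j\in S_i}
 \big\|F_j(Z)-F_j(W^{(i)})-J_j(W^{(i)})(Z-W^{(i)})\big\|^2\\
 \le\epsilon^2\lambda\Big(\|W-Z\|_\Fr^2+\sum_{i=1}^K\|W^{(i)}-W\|_\Fr^2\Big).
\end{multline*}
\end{enumerate}
\end{proposition}

\noindent\textbf{Step 1: Contraction in one round.}
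By (c), the local steps approach any point of $\cZ$ up to a small error, and
averaging preserves this progress. With (b), the expected squared distance to $\cZ$
contracts by $1-\gamma/20$ per round.

\smallskip\noindent\textbf{Step 2: Boundedness in the early rounds.}
During the first $O(\iota/\gamma)$ rounds we compare the iterates with the fixed
point $Z_0$. The accumulated error is $O(\epsilon^2\iota\omega^2)$, which keeps them
inside the ball.

\smallskip\noindent\textbf{Step 3: Boundedness in the late rounds.}
After that, the iterates are so close to $\cZ$ that the rest of the trajectory is
too short to leave the ball.

\section{Discussion and Future Works}

For deep ReLU networks on separated data, quadratic width suffices for Local GD and
Local SGD, as well as for their single-machine versions. Two questions remain open.

\medskip\noindent\textbf{Subquadratic width.}
We prove no matching lower bound. The factor $N^2$ comes from comparing the change
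in $J$ with the smallest singular value of $J^0$ on a whole ball. An analysis
confined to the trajectory might do better.

\medskip\noindent\textbf{Longer local phases.}
As in \cite{dkm}, the step size is proportional to $1/\tau$. Our bound on the number
of rounds is therefore the same for all $\tau$, and it does not show that local
steps reduce communication. It would be useful to know for which allocations of the
data they do.

\appendix

\section{Proof of Theorem~\ref{thm:gd} (Local GD)}\label{app:gd}

\noindent\textbf{Parameters.} Set
\[
 s=\Big\lfloor\frac{c_1m}{L^2\iota}\Big\rfloor,\qquad
 \theta=\frac{c_2\psi}{L\iota^{5/2}},\qquad
 \varrho=\frac{\theta^{3/2}}{\sqrt N}.
\]
We choose $c_1$ small, then $c_2$ small in terms of $c_1$, and finally $C_0$ large.
The constants $C$, $c$, $c_0$ and $C_1$ below do not depend on these choices. By
\eqref{eq:cond} and $L\psi\le1$,
\begin{equation}\label{eq:par}
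 \frac{\theta m}{s}\le\frac{2c_2}{c_1}\le1,\qquad
 L\sqrt{\frac{s\iota}{m}}\le\sqrt{c_1},\qquad
 L\sqrt{\iota\theta}\le\sqrt{c_2},\qquad
 m\theta\ge dN\iota^2,\qquad s\ge\iota^2 .
\end{equation}

\noindent\textbf{Probability.}
``With high probability'' means with failure probability at most $(\delta/m)^{10}$.
We make a bounded number of such assertions, each for at most $m^3$ choices of
indices. Lemmas~\ref{lem:fwd}--\ref{lem:jac} thus hold together, for all indices,
with probability at least $1-\delta/2$, and we state them on that event. When we
condition on the first few layers, we assume the bounds already proved that depend
only on those layers.

We use Bernstein's inequality, Gaussian concentration, nets, and the following three
standard results.
\begin{itemize}
\item \emph{Chevet's inequality} \cite[Section~8.7]{hdp}, combined with Gaussian
concentration. For a bounded set $A$ let $\rad(A)=\sup_{u\in A}\|u\|$, and let
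$w(A)=\EE\sup_{u\in A}\langle\xi,u\rangle$ with $\xi$ standard Gaussian. If $G$ is a
standard Gaussian matrix, then with probability at least $1-e^{-t^2/2}$,
\[
 \sup_{u\in A,\,v\in B}u^\top Gv\le C\big(w(A)\rad(B)+w(B)\rad(A)\big)
 +t\rad(A)\rad(B).
\]
\item \emph{The Hanson--Wright inequality} \cite[Section~6.2]{hdp}. With probability
at least $1-2e^{-t}$, $|\xi^\top Y\xi-\tr Y|\le C(\|Y\|_\Fr\sqrt t+\|Y\|t)$.
\item \emph{The matrix Chernoff bound} \cite{tropp}. Independent positive
semidefinite $N\times N$ matrices $Y_r$ with $\|Y_r\|\le b$ satisfy
$\|\sum_rY_r\|\le C(\|\sum_r\EE Y_r\|+bt)$ with probability at least $1-Ne^{-t}$.
\end{itemize}

\noindent\textbf{Integration along segments.}
The functions $t\mapsto g_{j,l}(W+tU)$ and $t\mapsto F_j(W+tU)$ are continuous and
piecewise polynomial. Except at finitely many $t$, their derivatives are $a_{j,l}$
and $J_jU$ from \eqref{eq:jac}, evaluated at $W+tU$. Indeed, a preactivation that
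vanishes on an interval has derivative zero there, so the convention for
$\sigma'(0)$ has no effect. We may therefore integrate \eqref{eq:jac} along
segments.

\subsection{Proof of Technical Lemmas}

The first three lemmas describe the network at initialization. Let $\chi_{jj',l}$ be
the cosine of the angle between $h^0_{j,l}$ and $h^0_{j',l}$.

\begin{lemma}[Forward pass]\label{lem:fwd}
For $l\in[L]$ and $j\ne j'$, we have $\frac12\le\|h^0_{j,l}\|\le2$ and
$0\le\chi_{jj',l}\le1-\psi^2/8$. Moreover $\|F(W^0)\|^2\le CN\iota$.
\end{lemma}

\begin{proof}
Given the first $l-1$ layers, the ratio
$\langle h^0_{j,l},h^0_{j',l}\rangle/(\|h^0_{j,l-1}\|\|h^0_{j',l-1}\|)$ is an average
of $m$ independent variables of bounded subexponential norm. Its mean is
$\Upsilon(\chi_{jj',l-1})$, where
\[
 \Upsilon(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)x}{\pi},\qquad \Upsilon(1)=1,\qquad
 \Upsilon'(x)=1-\frac{\arccos x}{\pi}\in[0,1].
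\]
Apply Bernstein's inequality, including the case $j=j'$. With high probability each
layer changes norms by a factor $1+O(\sqrt{\iota/m})$, and
$\chi_{jj',l}\le\Upsilon(\chi_{jj',l-1})+C\sqrt{\iota/m}$. The norm bounds follow.

Let $u_0=\psi^2/2$ and $u_l=1-\Upsilon(1-u_{l-1})$. On $[1-u_0,1]$ we have
$\Upsilon'\ge1-\psi/2$. Hence $(1-\psi/2)u_{l-1}\le u_l\le u_{l-1}$, and
$u_l\ge\psi^2/4$ because $L\psi\le1$. Now $\chi_{jj',0}\le1-u_0$, and $\Upsilon$ is
nondecreasing and $1$-Lipschitz. Therefore
$\chi_{jj',l}\le1-u_l+CL\sqrt{\iota/m}\le1-\psi^2/8$. The cosines are nonnegative for
$l\ge1$ because the features are. Finally, $\|Vh^0_{j,L}\|\le C\sqrt\iota$ with high
probability by Gaussian concentration.
\end{proof}

For $1\le k\le l\le L$ define
$M_{j,l,k}=D^0_{j,l}W^0_l\cdots D^0_{j,k+1}W^0_{k+1}$, with $M_{j,k,k}=I$. We call a
vector \emph{sparse} if it has at most $2s$ nonzero entries. Part (i) of the next
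lemma follows the argument of \cite{als}.

\begin{lemma}[Products of layers]\label{lem:prod}
For all sparse $z\in\RR^m$ and all $u\in\RR^m$:
\begin{enumerate}
\item[(i)] $\|M_{j,l,k}z\|\le4\|z\|$, $\|M_{j,l,k}\|_\Fr\le4\sqrt m$ and
$\|M_{j,l,k}\|\le C\sqrt L$. Also $\|V\|\le3\sqrt{m/d}$, and $\|W_l^0\|\le4$ for
$l\ge2$.
\item[(ii)] $|u^\top W^0_lM_{j,l-1,k}z|\le
C\sqrt{\iota/m}\,\big(\|u\|_1\|z\|+\|u\|\|z\|_1\big)$ for $k<l$.
\item[(iii)] $\|VM_{j,L,k}z\|\le C\big(\|z\|+\sqrt{\iota/d}\,\|z\|_1\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix any vector $z$. Suppose the feature entering a layer is nonzero, which fails
for some layer with probability at most $L2^{-m}$. By the symmetry $w\mapsto-w$ of
each row, that layer multiplies the squared norm of the current image of $z$ by a
variable with the conditional law of $X=\frac2m\sum_rb_r\xi_r^2$. Here the $b_r$ are
fair bits and the $\xi_r$ are standard Gaussians, all independent. For
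$0\le p\le cm$ we have $\EE X^p\le\EE e^{p(X-1)}\le e^{Cp^2/m}$. Markov's inequality,
with $p$ a small multiple of $m/L$, gives
\[
 \Pr\big(\|M_{j,l,k}z\|>2\|z\|\big)\le e^{-cm/L}.
\]
The unit sphere on $b$ coordinates has a $\frac12$-net of size $5^b$. Take a union
bound over the nets for all sets of $2s$ coordinates. These contain at most
$(5m)^{2s}\le e^{Cc_1m/L^2}$ points, so the first bound follows for small $c_1$.
Applying it to the columns gives the second. For the third, use the same net argument
on a fixed partition of $[m]$ into $O(L)$ blocks, each of size at most a small
multiple of $m/L$. The restriction to each block has norm at most $4$, and
Cauchy--Schwarz gives $C\sqrt L$. The last two bounds are the usual ones for Gaussian
matrices.

(ii) Condition on the first $l-1$ layers. For integers $a,b\in[m]$ let
\[
 A=\{u:\|u\|\le1,\ \|u\|_1\le a\},\qquad
 B=\{M_{j,l-1,k}z:z\text{ sparse},\ \|z\|\le1,\ \|z\|_1\le b\}.
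\]
Then $\rad(A)\le1$, $w(A)\le Ca\sqrt\iota$ and $\rad(B)\le4$. Also
$w(B)\le Cb\sqrt\iota$, since the columns of $M_{j,l-1,k}$ have norm at most $4$. By
Chevet's inequality, $\sup_{u\in A,v\in B}u^\top W_l^0v\le C\sqrt{\iota/m}\,(a+b)$
with high probability. For unit $u$ and $z$ take $a=\lceil\|u\|_1\rceil\le2\|u\|_1$
and $b=\lceil\|z\|_1\rceil\le2\|z\|_1$. Homogeneity gives the general case.

(iii) Repeat the argument for $V$ and $M_{j,L,k}$, with $A$ the unit ball of $\RR^d$.
Now $w(A)\le\sqrt d$, and the supremum is at most $C(\sqrt d+b\sqrt\iota)/\sqrt d$.
\end{proof}

\begin{lemma}[Tangent kernel]\label{lem:ntk}
For a suitable absolute $c_0>0$, we have $J^0J^{0\top}\succeq\lambda I$ and
$\|J_j^0\|^2\le3Lm/d$.
\end{lemma}

\begin{proof}
For $0\le k<L$ define $N\times N$ matrices by
\[
 (G_k)_{jj'}=\langle h^0_{j,k},h^0_{j',k}\rangle,\qquad
 (A_k)_{jj'}=\tfrac12+\tfrac1\pi\arcsin\chi_{jj',k},\qquad
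 \Theta=\sum_{l=1}^LG_{l-1}\circ A_{l-1}\circ\dots\circ A_{L-1},
\]
where $\circ$ is the entrywise product. Given the first $k$ layers, a neuron of layer
$k+1$ is active on both $j$ and $j'$ with probability $(A_k)_{jj'}/2$.

\emph{Concentration.} Fix $j,j'$ and $l$. For $k\ge l$ put
$X_{j,k}=M_{j,k,l}D^0_{j,l}$ and $Y_k=X_{j,k}X_{j',k}^\top$. The contribution of
$W_l$ to the block $J_j^0J_{j'}^{0\top}$ is $(G_{l-1})_{jj'}VY_LV^\top$. By
Lemma~\ref{lem:prod}(i), $\|Y_k\|\le CL$ and $\|Y_k\|_\Fr\le C\sqrt{Lm}$.

With high probability $\tr Y_l=\frac m2(A_{l-1})_{jj'}+O(\sqrt{m\iota})$. For $k>l$,
let $w_r$ be the rows of $W_k^0$. Then
\[
 \tr Y_k=\sum_{r=1}^m
 \mathbf 1[w_r^\top h^0_{j,k-1}\ge0]\,\mathbf 1[w_r^\top h^0_{j',k-1}\ge0]\;
 \big\langle X_{j,k-1}^\top w_r,\,X_{j',k-1}^\top w_r\big\rangle .
\]
Given the first $k-1$ layers, the summands are independent. They have bounded
subexponential norm because $\|X_{j,k-1}\|_\Fr,\|X_{j',k-1}\|_\Fr\le4\sqrt m$. Split
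$w_r$ into its projection on the span of the two features and the orthogonal part,
which is centered and independent of the indicators. The span has dimension at most
two, so the mean of the sum is $(A_{k-1})_{jj'}\tr Y_{k-1}+O(\|Y_{k-1}\|)$.
Bernstein's inequality and induction give
\[
 \tr Y_L=\frac m2\prod_{k=l-1}^{L-1}(A_k)_{jj'}+O(L\sqrt{m\iota}).
\]
Next apply the Hanson--Wright inequality to $u^\top VY_LV^\top v$, for $u,v$ in a
$\frac14$-net of the sphere of $\RR^d$. With high probability,
\[
 \Big\|VY_LV^\top-\frac{\tr Y_L}{d}I\Big\|
 \le\frac Cd\big(\sqrt{Lmd\iota}+Ld\iota\big).
\]
Summing over $l$, we obtain
\begin{equation}\label{eq:block}
 \Big\|J_j^0J_{j'}^{0\top}-\frac m{2d}\Theta_{jj'}I\Big\|\le CL^2\sqrt{m\iota/d}.
\end{equation}
Since $\Theta_{jj}\le4L$, this gives $\|J^0_j\|^2\le3Lm/d$.

\emph{The smallest eigenvalue.} We have $\arcsin x=\sum_{p\text{ odd}}b_px^p$ with
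$b_p\ge cp^{-3/2}$. By the Schur product theorem, every matrix $(\chi_{jj',k}^p)$,
and hence every $A_k$, is positive semidefinite. Let $k\ge1$ and
$p\ge8\psi^{-2}\log(2N)$. By Lemma~\ref{lem:fwd}, the off-diagonal entries of
$(\chi_{jj',k}^p)$ lie in $[0,1/(2N)]$, so this matrix is at least $I/2$. Summing over
such $p$ gives
\[
 A_k\succeq\mu I,\qquad \mu=\frac{c\psi}{\sqrt{\log(2N)}}\le\frac1L .
\]
The entrywise product of $q\le L$ such matrices equals the entrywise product of the
positive semidefinite matrices $A_k-\mu I$, plus $(1-(1-\mu)^q)I$. It is therefore at
least $\frac12q\mu I$. Taking the entrywise product with $G_{l-1}$, whose diagonal is
at least $\frac14$, leaves at least $\frac18q\mu I$. The term $l=1$ of $\Theta$ is
positive semidefinite, so
\[
 \Theta\succeq\frac\mu8\sum_{l=2}^L(L-l+1)\,I\succeq\frac{\mu L^2}{32}I .
\]
By \eqref{eq:block}, $J^0J^{0\top}$ is within $CNL^2\sqrt{m\iota/d}$ of
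$\frac m{2d}\Theta\otimes I$ in operator norm. By \eqref{eq:cond}, this error is at
most $\mu L^2m/(128d)$. Thus $J^0J^{0\top}\succeq\frac{\mu L^2m}{128d}I$, which
defines $c_0$.
\end{proof}

We now introduce the norms used in the perturbation argument. For $v\in\RR^m$, let
$\|v\|_{(s)}$ be the Euclidean norm of the $s$ entries largest in absolute value.
Every other entry is at most $\|v\|_{(s)}/\sqrt s$ in absolute value, and
$\|v\|\le\sqrt{m/s}\,\|v\|_{(s)}$. The \emph{envelope} of a family
$a=(a_j)_{j\in[N]}$ in $\RR^m$ is the vector $\rho$ with $\rho_r=\max_j|(a_j)_r|$.
Put $\env a=\|\rho\|_{(s)}$. This is a norm, and
\begin{equation}\label{eq:envcomp}
 \sqrt{s/m}\,\max_j\|a_j\|\ \le\ \env a\ \le\ \sqrt N\max_j\|a_j\| .
\end{equation}
For a tuple $\bU=(U^{(1)},\dots,U^{(K)})$ of parameters, define the norm
\[
 \|\bU\|_*=\min_{\bar U}\Big\{\|\bar U\|_\Fr+
 \Big(\sum_{i=1}^K\|U^{(i)}-\bar U\|_\Fr^2\Big)^{1/2}\Big\}
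 \ \ge\ \max_i\|U^{(i)}\|_\Fr .
\]
A constant tuple $(U,\dots,U)$ has norm $\|U\|_\Fr$. Let $\bW^0=(W^0,\dots,W^0)$.
Given tuples $\bW$ and $\bU$, all quantities of sample $j$ are evaluated at
$W^{(i(j))}$ and in the direction $U^{(i(j))}$. We write $a_l=(a_{j,l})_j$, and
$a_l^0$ for the same family when $\bW=\bW^0$.

\begin{lemma}[Envelope at initialization]\label{lem:env}
There is an absolute constant $C_1\ge1$ such that
$\env{a^0_l}\le C_1\sqrt L\,\|\bU\|_*$ for all $\bU$ and $l$.
\end{lemma}

\begin{proof}
First let $\bU=(U,\dots,U)$. Then $a^0_{j,l}=U_lh^0_{j,l-1}+W_l^0H_jU$, where
\[
 H_jU=\sum_{k<l}M_{j,l-1,k}D^0_{j,k}U_kh^0_{j,k-1}.
\]
Entry $r$ of the first term is bounded by twice the norm of row $r$ of $U_l$. This
term therefore contributes at most $2\|U\|_\Fr$.

For the second term, condition on the first $l-1$ layers. We have
\[
 H_jH_j^\top=\sum_{k<l}\|h^0_{j,k-1}\|^2M_{j,l-1,k}D^0_{j,k}M_{j,l-1,k}^\top .
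\]
By Lemma~\ref{lem:prod}(i), this matrix has trace at most $CLm$ and norm at most
$CL^2$. Fix a set $\Gamma\subseteq[m]$ of size $s$, a map $r\mapsto j_r$ from $\Gamma$
to $[N]$, and a unit vector $v\in\RR^\Gamma$. With $w_r$ the rows of $W_l^0$,
\[
 \sum_{r\in\Gamma}v_r(W_l^0H_{j_r}U)_r=\langle\Xi,U\rangle,\qquad
 \Xi=\sum_{r\in\Gamma}v_rH_{j_r}^\top w_r .
\]
The vector $\Xi$ is centered Gaussian with covariance
$\frac2m\sum_rv_r^2H_{j_r}^\top H_{j_r}$. This covariance has trace at most $CL$ and
norm at most $CL^2/m$. Hence $\|\Xi\|\le C\sqrt L+CLt/\sqrt m$ with probability at
least $1-e^{-t^2/2}$.

Take $t=C\sqrt{s\iota}$ and a union bound over $\Gamma$, the map, and a $\frac12$-net
of vectors $v$. There are at most $(5mN)^s$ choices. Since $\Xi$ is linear in $v$,
\eqref{eq:par} gives $\|\Xi\|\le C\sqrt L$ for all $\Gamma$, all maps and all unit
$v$, with high probability. The supremum of $\langle\Xi,U\rangle$ over these choices
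is $\env{(W_l^0H_jU)_j}$. This proves the claim for constant tuples.

In general, let $\rho(U)$ denote the envelope produced by the constant tuple $U$. For
any $\bar U$, the envelope produced by $\bU$ is entrywise at most
$\rho(\bar U)+(\sum_i\rho(U^{(i)}-\bar U)^2)^{1/2}$. Take the Euclidean norm over any
$s$ entries and minimize over $\bar U$.
\end{proof}

The next lemma controls the sign changes. For $\rho\in\RR^m_{\ge0}$, let $E_l(\rho)$
be the $N\times m$ matrix with entries $\mathbf 1[|(g^0_{j,l})_r|\le\rho_r]$.

\begin{lemma}[Sign changes]\label{lem:flip}
For every $\rho\in\RR^m_{\ge0}$ with $\|\rho\|_{(s)}\le\varrho$, the rows of
$E_l(\rho)$ are sparse, and
\[
 \|E_l(\rho)\rho'\|\le C\sqrt{m\theta}\,\|\rho'\|_{(s)}
 \qquad\text{for all }\rho'\in\RR^m_{\ge0}.
\]
\end{lemma}

\begin{proof}
Condition on the first $l-1$ layers and put $\xi_{jr}=\sqrt m\,(g^0_{j,l})_r$. The
columns of $(\xi_{jr})$ are independent copies of a centered Gaussian vector
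$(\xi_j)$. Each $\xi_j$ has variance at least $\frac12$, and so has density at most
$1$.

For each $j$, all $j'\ne j$ with at most one exception satisfy
$|\chi_{jj',l-1}|\le1-\psi^2/8$. For $l\ge2$ this is Lemma~\ref{lem:fwd}. For $l=1$
it holds because at most one input is at distance less than $\psi/2$ from $-x_j$. For
the nonexceptional $j'$, the conditional variance of $\xi_{j'}$ given $\xi_j$ is at
least $\psi^2/16$.

\emph{Step 1: Splitting frequencies.} For $0<t\le\theta$ define
\[
 \lo_t(x)=\frac1\pi\int_{|\zeta|\le1/\theta}\frac{\sin(t\zeta)}{\zeta}
 \cos(\zeta x)\,d\zeta,\qquad \hi_t(x)=\mathbf 1[|x|\le t]-\lo_t(x).
\]
Thus $\lo_t$ is the projection of the indicator onto the frequencies
$|\zeta|\le1/\theta$. We have $|\lo_t|\le t/\theta$ and $|\hi_t|\le2$. Plancherel's
theorem gives $\int\hi_t^2\le2t$, so $\EE\hi_t(\xi_j)^2\le2t$. Let $Y$ be Gaussian
with any mean and with variance at least $\psi^2/16$. Fourier inversion gives
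\[
 |\EE\hi_t(Y)|\le\frac t\pi\int_{|\zeta|>1/\theta}e^{-\psi^2\zeta^2/32}\,d\zeta
 \le\frac{Ct}{\psi}\,e^{-\psi^2/(32\theta^2)}\le\frac tN,
\]
since $\psi/\theta\ge\iota/c_2$ and $N/\psi\le m$. Conditioning on $\xi_j$, we get
$|\EE\hi_t(\xi_j)\hi_t(\xi_{j'})|\le2t/N$ for nonexceptional $j'\ne j$. The diagonal
and exceptional entries are at most $2t$ in absolute value. By its absolute row sums,
the second moment matrix of $(\hi_t(\xi_j))_j$ has norm at most $6t$.

Let $Q_t=(\hi_t(\xi_{jr}))_{j,r}$. Its columns have squared norm at most $4N$. The
matrix Chernoff bound gives $\|Q_t\|^2\le C(mt+N\iota)$ with high probability. Use
this at the levels $t=2^{-p}\theta$, for $0\le p\le\lceil\log_2m\rceil$. By
\eqref{eq:par},
\begin{equation}\label{eq:levels}
 \sum_t\|Q_t\|^2\le C(m\theta+N\iota^2)\le Cm\theta .
\end{equation}

\emph{Step 2: An operator norm bound.} Let $v\in\RR^m_{\ge0}$ be arbitrary. If
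$\sqrt m\,v_r\le\theta$, let $t(r)$ be the smallest level that is at least
$\sqrt m\,v_r$. Then $t(r)\le2\sqrt m\,v_r+\theta/m$. Let column $r$ of a matrix $Q$
be column $r$ of $Q_{t(r)}$ in this case, and zero if $\sqrt m\,v_r>\theta$. In both
cases
\[
 0\le E_l(v)_{jr}\le\frac{2\sqrt m\,v_r}{\theta}+\frac1m+Q_{jr}.
\]
The first two terms form a matrix of rank one, and
$QQ^\top\preceq\sum_tQ_tQ_t^\top$. The operator norm is monotone in the entries of a
nonnegative matrix. Hence \eqref{eq:levels} gives
\begin{equation}\label{eq:op}
 \|E_l(v)\|\le\frac{2\sqrt{Nm}\,\|v\|}{\theta}+C\sqrt{m\theta}.
\end{equation}

\emph{Step 3: Large and small radii.} Put $t_1=\varrho\sqrt{m/s}$. With high
probability, for each $j$ the number of $r$ with $|\xi_{jr}|\le t_1$ is at most
$C(mt_1+\iota)$. Since $mt_1\le s(\theta m/s)^{3/2}$, this number is at most $s$, by
\eqref{eq:par} and the choice of constants. Outside the $s$ largest entries of $\rho$
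we have $\sqrt m\,\rho_r\le t_1$. So each row of $E_l(\rho)$ has at most $2s$ ones.

Let $\Gamma$ consist of the positions of the $s$ largest entries of $\rho$ and of the
$s$ largest entries of $\rho'$. Then $\|\rho\mathbf 1_\Gamma\|\le\sqrt2\varrho$ and
$\|\rho'\mathbf 1_\Gamma\|\le\sqrt2\|\rho'\|_{(s)}$. Apply \eqref{eq:op} with
$v=\rho\mathbf 1_\Gamma$, and recall that $\sqrt N\varrho=\theta^{3/2}$. The columns
in $\Gamma$ contribute at most $C\sqrt{m\theta}\|\rho'\|_{(s)}$ to
$\|E_l(\rho)\rho'\|$. Outside $\Gamma$ we have $\rho'_r\le\|\rho'\|_{(s)}/\sqrt s$,
so the remaining columns contribute at most
\[
 C\sqrt N\,\frac{mt_1+\iota}{\sqrt s}\,\|\rho'\|_{(s)}
 \le C\Big(\sqrt{m\theta}\;\frac{\theta m}{s}+\sqrt N\iota\Big)\|\rho'\|_{(s)}
 \le C\sqrt{m\theta}\,\|\rho'\|_{(s)}.\qedhere
\]
\end{proof}

No further randomness of the initialization is used. Define the radius
\[
 \omega=\frac{\varrho}{8C_1\sqrt L}.
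\]

\begin{lemma}[Stability of the Jacobian]\label{lem:jac}
If $\|\bW-\bW^0\|_*\le4\omega$, then for all $\bU$,
\[
 \Big(\sum_{i=1}^K\sum_{j\in S_i}
 \big\|\big(J_j(W^{(i)})-J_j^0\big)U^{(i)}\big\|^2\Big)^{1/2}
 \le\frac\epsilon4\sqrt\lambda\,\|\bU\|_* .
\]
\end{lemma}

\begin{proof}
Put $\alpha=2C_1\sqrt L\|\bU\|_*$. We first show by induction on $l$ that
\begin{equation}\label{eq:ind}
 \env{a_l}\le\alpha\qquad
 \text{for all $\bU$ and all $\bW$ with }\|\bW-\bW^0\|_*\le4\omega .
\end{equation}
Suppress the client index, and define $q_{j,1}=0$ and
\[
 z_{j,k}=(D_{j,k}-D^0_{j,k})a_{j,k},\qquad
 q_{j,k+1}=(W_{k+1}-W^0_{k+1})D_{j,k}a_{j,k}+U_{k+1}(h_{j,k}-h^0_{j,k}).
\]
By \eqref{eq:jac},
\[
 a_{j,l}-a^0_{j,l}
 =W_l^0\big(D^0_{j,l-1}(a_{j,l-1}-a^0_{j,l-1})+z_{j,l-1}\big)+q_{j,l}.
\]
Unrolling this recursion gives
\begin{align}
 a_{j,l}&=a^0_{j,l}+q_{j,l}
 +\sum_{k<l}W_l^0M_{j,l-1,k}\big(z_{j,k}+D^0_{j,k}q_{j,k}\big),\label{eq:unroll}\\
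 (J_j-J_j^0)U&=\sum_{k\le L}VM_{j,L,k}\big(z_{j,k}+D^0_{j,k}q_{j,k}\big).
 \label{eq:out}
\end{align}

\emph{Step 1: Consequences of the induction hypothesis.} Suppose \eqref{eq:ind} holds
for all layers $k<l$. Integrate it along the segment from $\bW^0$ to $\bW$, in the
direction $\bW-\bW^0$. For $k<l$ this gives
\[
 \env{(g_{j,k}-g^0_{j,k})_j}\le2C_1\sqrt L\cdot4\omega=\varrho .
\]
Let $\rho$ be the envelope of this family and let $\rho'$ be the envelope of $a_k$. A
sign change at $(j,r)$ forces $|(g^0_{j,k})_r|\le\rho_r$. Hence
$|(z_{j,k})_r|\le E_k(\rho)_{jr}\,\rho'_r$. By Lemma~\ref{lem:flip},
\begin{equation}\label{eq:z}
 z_{j,k}\text{ is sparse},\qquad\|z_{j,k}\|\le\sqrt2\,\alpha,\qquad
 \Big(\sum_j\|z_{j,k}\|_1^2\Big)^{1/2}\le C\sqrt{m\theta}\,\alpha .
\end{equation}
By \eqref{eq:envcomp}, $\|a_{j,k}\|\le\sqrt{m/s}\,\alpha$ and
$\|h_{j,k}-h^0_{j,k}\|\le\sqrt{m/s}\,\varrho$. Apply Cauchy--Schwarz over the layers,
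and use $4\omega\alpha=\varrho\|\bU\|_*$ and \eqref{eq:par}. This gives
\begin{equation}\label{eq:q}
 \sum_{k\le l}\|q_{j,k}\|
 \le\sqrt{\frac{Lm}{s}}\,\big(4\omega\alpha+\varrho\|\bU\|_*\big)
 \le\sqrt{\frac ms}\,\varrho\,\alpha\le\frac{\theta\alpha}{\sqrt N}.
\end{equation}

\emph{Step 2: Closing the induction.} For any family $b$, we can write
$\env b=\sum_j\langle u_j,b_j\rangle$, where the $u_j$ have disjoint supports of
total size at most $s$ and $\sum_j\|u_j\|^2\le1$. To see this, assign each of the $s$
maximizing neurons to a sample that attains its envelope. In particular
$\sum_j\|u_j\|_1\le\sqrt s$. For $k<l$, Lemma~\ref{lem:prod}(ii) and \eqref{eq:z} now
give
\begin{align*}
 \env{(W_l^0M_{j,l-1,k}z_{j,k})_j}
 &\le C\sqrt{\frac\iota m}\Big(\sqrt s\,\max_j\|z_{j,k}\|
 +\Big(\sum_j\|z_{j,k}\|_1^2\Big)^{1/2}\Big)\\
 &\le C\Big(\sqrt{\frac{s\iota}m}+\sqrt{\iota\theta}\Big)\alpha .
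\end{align*}
By \eqref{eq:envcomp}, Lemma~\ref{lem:prod}(i) and \eqref{eq:q}, the terms of
\eqref{eq:unroll} that contain $q$ contribute at most $C\sqrt L\,\theta\alpha$ in
total. With Lemma~\ref{lem:env} and \eqref{eq:par}, we conclude that
\[
 \env{a_l}\le\frac\alpha2+C\big(\sqrt{c_1}+\sqrt{c_2}\big)\alpha\le\alpha .
\]
The base case $l=1$ is Lemma~\ref{lem:env}, since $a_1=a_1^0$. So \eqref{eq:ind},
\eqref{eq:z} and \eqref{eq:q} hold in all layers.

\emph{Step 3: The output.} In \eqref{eq:out}, use Lemma~\ref{lem:prod}(iii) for the
terms containing $z$, and $\|VM_{j,L,k}\|\le C\sqrt{Lm/d}$ for those containing $q$.
The left side of the asserted inequality is at most
\[
 CL\Big(\sqrt N+\sqrt{\frac{\iota m\theta}d}\Big)\alpha
 +C\sqrt{\frac{Lm}d}\,\theta\alpha
 \le CL^{3/2}\sqrt{\frac{\iota m\theta}{d}}\,\|\bU\|_*,
\]
where we used $dN\le m\theta$. Finally, $\log(2N)\le\iota$ gives
\[
 \frac{L^3\iota m\theta}{d}=\frac{c_2L^2\psi m}{d\,\iota^{3/2}}
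 \le\frac{c_2}{c_0}\cdot\frac\lambda\iota .
\]
The lemma follows when $c_2$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Lemma~\ref{lem:jac} for constant tuples gives
$\|J(W)-J^0\|\le\epsilon\sqrt\lambda/4$ on $\cB$. By Lemma~\ref{lem:ntk},
$\lambda\le\|J_j^0\|^2\le3Lm/d$. Hence $\|J_j(W)\|^2\le\beta$ on $\cB$. The Lipschitz
bound follows by integration.

(b) Integration also gives, for $W,W'\in\cB$,
\[
 \|F(W')-F(W)-J^0(W'-W)\|\le\tfrac12\sqrt\lambda\,\|W'-W\|_\Fr .
\]
Consider the iteration $W\mapsto W-J^{0\top}(J^0J^{0\top})^{-1}F(W)$. A step has
length at most $\|F(W)\|/\sqrt\lambda$. If it ends in $\cB$, it at least halves
$\|F\|$. So whenever $\cB(W,2\|F(W)\|/\sqrt\lambda)$ is contained in $\cB$, the
iteration stays in this smaller ball and converges to a point of $\cZ$. By
Lemma~\ref{lem:fwd} and the definitions,
\[
 \frac{\|F(W^0)\|^2}{\lambda}\le\frac{CdN\iota^{3/2}}{L^2\psi m},\qquad
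 \omega^2=\frac{c_2^3\psi^3}{64C_1^2NL^4\iota^{15/2}}.
\]
The width condition therefore gives $2\|F(W^0)\|/\sqrt\lambda\le\omega/100$, which
produces $Z_0$. Now let $W\in\cB(W^0,\omega/3)$. If
$2\|F(W)\|/\sqrt\lambda\le2\omega/3$, the iteration proves the claim. Otherwise
$\|W-Z_0\|_\Fr\le2\omega/3$ proves it.

(c) For $I\subseteq[K]$ put $\Sigma_I=\sum_{i\in I}\|W^{(i)}-W\|_\Fr^2$, and let
$\Sigma=\Sigma_{[K]}$. Each summand is at most $4\omega^2$. Partition the clients
greedily, closing a group as soon as its sum reaches $4\omega^2$. There are at most
$1+\Sigma/(4\omega^2)$ groups, and each has $\Sigma_I\le8\omega^2$.

For a group $I$, let $\bW_I$ have entries $W^{(i)}$ for $i\in I$ and $W$ for
$i\notin I$. Let $\bU=(Z,\dots,Z)-\bW_I$. Then
\[
 \|\bW_I-\bW^0\|_*\le(1+\sqrt8)\omega\le4\omega,\qquad
 \|\bU\|_*\le\|W-Z\|_\Fr+\sqrt{\Sigma_I}.
\]
By convexity, Lemma~\ref{lem:jac} applies on the whole segment from $\bW_I$ to
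$(Z,\dots,Z)$. For $i\in I$ and $j\in S_i$, the error in (c) equals
\[
 \int_0^1\big(J_j(W^{(i)}+tU^{(i)})-J_j(W^{(i)})\big)U^{(i)}\,dt .
\]
Compare both Jacobians with $J_j^0$. The squared errors of the group sum to at most
$\frac14\epsilon^2\lambda\|\bU\|_*^2\le
\frac12\epsilon^2\lambda(\|W-Z\|_\Fr^2+\Sigma_I)$. Summing over the groups and using
$\|W-Z\|_\Fr^2\le4\omega^2$, we get at most
$\frac12\epsilon^2\lambda(\|W-Z\|_\Fr^2+2\Sigma)$.
\end{proof}

From now on we fix an initialization for which Proposition~\ref{prop} holds.
Expectations refer to the sampling, and $\EE_t$ is conditional on everything before
local step $t$. The step size condition reads $\eta\tau\beta\le\frac12$, and it
implies $\gamma K\le\frac12$. The next lemma covers both algorithms.

\begin{lemma}[One round]\label{lem:round}
Suppose a round starts at $W$ with $\|W-Z_0\|_\Fr\le\omega/4$ and ends at $W^+$. For
$Z\in\cZ$, $j\in S_i$ and $0\le t<\tau$, put
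\begin{gather*}
 F_{j,t}=F_j(W^{(i)}(t)),\qquad
 e_{j,t}=J_j(W^{(i)}(t))\big(W^{(i)}(t)-Z\big)-F_{j,t},\\
 P=\frac\eta K\sum_{t<\tau}\sum_{j=1}^N\pi_{j,t}\|F_{j,t}\|^2,\qquad
 X_t=\frac\eta K\sum_{j=1}^N\pi_{j,t}\|e_{j,t}\|^2 .
\end{gather*}
\begin{enumerate}
\item[(i)] All local iterates lie in $\cB$, and
$\|W^+-W\|_\Fr\le2\eta\tau\beta\dist(W,\cZ)$.
\item[(ii)] For every outcome of the sampling,
\[
 \|W^+-Z\|_\Fr^2\le\|W-Z\|_\Fr^2-P+2\sum_{t<\tau}X_t,\qquad
 \sum_{t<\tau}\EE_tX_t\le\epsilon^2\gamma\|W-Z\|_\Fr^2+\frac{\epsilon^2}4P .
\]
If $Z=Z_0$, then also $X_t\le\epsilon^2\omega^2$.
\item[(iii)] $\EE\dist(W^+,\cZ)^2\le(1-\gamma/20)\dist(W,\cZ)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Proposition~\ref{prop}(a), a step from $W^{(i)}(t)\in\cB$ has length at most
$\eta\beta\|W^{(i)}(t)-Z\|_\Fr$. Since $(1+\eta\beta)^\tau\le2$, as long as the
earlier iterates lie in $\cB$ we have
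\begin{equation}\label{eq:growth}
 \|W^{(i)}(t)-Z\|_\Fr\le2\|W-Z\|_\Fr,\qquad
 \|W^{(i)}(t)-W\|_\Fr\le2\eta\tau\beta\|W-Z\|_\Fr .
\end{equation}
With $Z=Z_0$, induction shows that all iterates lie in $\cB$. Then take $Z$ nearest
to $W$ and average over the clients.

(ii) Expand the square in \eqref{eq:update} and apply Jensen's inequality:
\begin{align*}
 \|W^{(i)}(t+1)-Z\|_\Fr^2-\|W^{(i)}(t)-Z\|_\Fr^2
 &\le\sum_{j\in S_i}\pi_{j,t}\Big(-2\eta\langle F_{j,t},F_{j,t}+e_{j,t}\rangle
 +\eta^2\beta\|F_{j,t}\|^2\Big)\\
 &\le\eta\sum_{j\in S_i}\pi_{j,t}\big(-\|F_{j,t}\|^2+2\|e_{j,t}\|^2\big).
\end{align*}
The second line uses $\eta\beta\le\frac12$ and
$2|\langle u,v\rangle|\le\frac12\|u\|^2+2\|v\|^2$. Sum over $t$ and average over $i$.
Convexity of the squared norm gives the first inequality.

By Cauchy--Schwarz and Jensen's inequality, the total drift satisfies
\begin{equation}\label{eq:drift}
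 \Sigma_t:=\sum_{i=1}^K\|W^{(i)}(t)-W\|_\Fr^2
 \le\eta^2\tau\beta\sum_{t'<\tau}\sum_{j=1}^N\pi_{j,t'}\|F_{j,t'}\|^2
 \le\frac{KP}2 .
\end{equation}
Proposition~\ref{prop}(c) gives
$\sum_j\|e_{j,t}\|^2\le\epsilon^2\lambda(\|W-Z\|_\Fr^2+\Sigma_t)$. Since
$\EE_tX_t=\frac\eta N\sum_j\|e_{j,t}\|^2$ and $\gamma K\le\frac12$, the second
inequality follows. By \eqref{eq:growth} we also have $\Sigma_t\le K\omega^2/16$. For
$Z=Z_0$ this gives $X_t\le\eta\lambda\epsilon^2\omega^2/8\le\epsilon^2\omega^2$.

(iii) By the Lipschitz bound and \eqref{eq:drift},
\[
 \|F(W)\|^2\le2\sum_j\|F_{j,t}\|^2+2n\beta\Sigma_t
 \le2\sum_j\|F_{j,t}\|^2+N\beta P .
\]
Multiply by $\eta/N$, sum over $t$ and take expectations. The result is
$\frac{\eta\tau}N\|F(W)\|^2\le\frac52\EE P$. Let $\Delta=\dist(W,\cZ)$. Since
$W\in\cB(W^0,\omega/3)$, Proposition~\ref{prop}(b) gives
$\EE P\ge\gamma\Delta^2/10$. Apply (ii) with $Z$ nearest to $W$:
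\[
 \EE\dist(W^+,\cZ)^2
 \le\Delta^2-\Big(1-\frac{\epsilon^2}2\Big)\EE P+2\epsilon^2\gamma\Delta^2
 \le\Big(1-\frac\gamma{20}\Big)\Delta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}

Put $\Delta_R=\dist(\oW(R),\cZ)$. Let $\nu$ be the first $R$ with
$\|\oW(R)-Z_0\|_\Fr>\omega/4$, and let $\nu=\infty$ if there is none. Let
$R_1=\lceil80\iota/\gamma\rceil$, so that $\gamma R_1\le81\iota$.

\paragraph{Step 1: Contraction.}
Local GD is deterministic once the initialization is fixed. By
Lemma~\ref{lem:round}(iii), $\Delta_R^2\le(1-\gamma/20)^R\Delta_0^2$ for $R<\nu$.

\paragraph{Step 2: Early rounds.}
Here $X_t=\EE_tX_t$. By Lemma~\ref{lem:round}(ii), a round that starts before $\nu$
increases the squared distance to $Z_0$ by at most $\epsilon^2\gamma\omega^2/8$. For
$R\le\min\{\nu,R_1\}$ we thus have
\[
 \|\oW(R)-Z_0\|_\Fr^2\le\Big(10^{-4}+\frac{81\epsilon^2\iota}8\Big)\omega^2
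 \le\frac{\omega^2}{64}.
\]
Hence $\nu>R_1$ and $\|\oW(R_1)-Z_0\|_\Fr\le\omega/8$.

\paragraph{Step 3: Late rounds.}
Let $\Lambda=\sum_{R_1\le R<\nu}\|\oW(R+1)-\oW(R)\|_\Fr$. By Step 1 and
Lemma~\ref{lem:round}(i), $\Lambda$ is at most
\begin{equation}\label{eq:tail}
 2\eta\tau\beta\Delta_0\sum_{R\ge R_1}\Big(1-\frac\gamma{40}\Big)^R
 \le80\kappa e^{-2\iota}\Delta_0\le\frac{\delta\omega}{64}.
\end{equation}
We used $\Delta_0\le\omega/100$, $\kappa\le m$ and $m\ge64$. If $\nu$ were finite,
then $\|\oW(\nu)-Z_0\|_\Fr\le\omega/8+\Lambda\le\omega/4$, a contradiction. So
$\nu=\infty$. The trajectory has finite length and $\Delta_R\to0$, so it converges to
a point of $\cZ$. Finally, Proposition~\ref{prop}(a) and (b) give
\begin{equation}\label{eq:loss}
 \cL(\oW(R))\le\frac\beta2\Delta_R^2,\qquad
 \Delta_0^2\le\frac{8N}\lambda\cL(W^0).
\end{equation}
Together with Step 1, this proves the theorem. \qed

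\section{Proof of Theorem~\ref{thm:sgd} (Local SGD)}\label{app:sgd}

\subsection{Proof of Technical Lemma}

We use Ville's inequality: a nonnegative supermartingale $(Y_t)$ with constant $Y_0$
satisfies $\sup_tY_t\le Y_0/p$ with probability at least $1-p$. The following
standard consequence keeps the dependence of the width on $\delta$ logarithmic.

\begin{lemma}\label{lem:mart}
Let $X_t\in[0,b]$ be adapted, and let $\EE_t$ be the conditional expectation given the
history before $X_t$. With probability at least $1-p$, for all $T$,
\[
 \sum_{t<T}X_t\le2\sum_{t<T}\EE_tX_t+b\log(1/p).
\]
\end{lemma}

\begin{proof}
Since $e^x\le1+2x$ on $[0,1]$, we have $\EE_te^{X_t/b}\le e^{2\EE_tX_t/b}$. So
$\exp\big(\sum_{t<T}(X_t-2\EE_tX_t)/b\big)$ is a supermartingale that starts at $1$.
Apply Ville's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

Keep the definitions of $\Delta_R$, $\nu$, $R_1$ and $\Lambda$. Now $\nu$ is a
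stopping time.

\paragraph{Step 1: Contraction.}
By Lemma~\ref{lem:round}(iii), $(1-\gamma/20)^{-R}\Delta_R^2\,\mathbf 1[R<\nu]$ is a
nonnegative supermartingale. Hence
\begin{equation}\label{eq:mean}
 \EE\big[\Delta_R\mathbf 1[R<\nu]\big]\le(1-\gamma/40)^R\Delta_0 .
\end{equation}
By Ville's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:ville}
 \Delta_R^2\le\frac4\delta\,(1-\gamma/20)^R\Delta_0^2\qquad\text{for all }R<\nu .
\end{equation}

\paragraph{Step 2: Early rounds.}
Concatenate the variables $X_t$ of successive rounds, with $Z=Z_0$, and set them to
zero from time $\nu$ on. Apply Lemma~\ref{lem:mart} with $b=\epsilon^2\omega^2$ and
$p=\delta/8$, noting that $\log(8/\delta)\le\iota$. Let $P_{\mathrm{tot}}$ be the sum
of $P$ over the first $R$ rounds. By Lemma~\ref{lem:round}(ii), with probability at
least $1-\delta/8$, every $R\le\min\{\nu,R_1\}$ satisfies
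\begin{align*}
 \|\oW(R)-Z_0\|_\Fr^2
 &\le\frac{\omega^2}{10^4}-P_{\mathrm{tot}}
 +4\Big(\frac{\epsilon^2\gamma R_1\omega^2}{16}
 +\frac{\epsilon^2}4P_{\mathrm{tot}}\Big)+2\epsilon^2\iota\omega^2\\
 &\le\big(10^{-4}+23\epsilon^2\iota\big)\omega^2\le\frac{\omega^2}{64}.
\end{align*}
On this event, $\nu>R_1$ and $\|\oW(R_1)-Z_0\|_\Fr\le\omega/8$.

\paragraph{Step 3: Late rounds.}
By Lemma~\ref{lem:round}(i), \eqref{eq:mean} and \eqref{eq:tail}, we have
$\EE\Lambda\le\delta\omega/64$. Markov's inequality gives $\Lambda\le\omega/8$ with
probability at least $1-\delta/8$. Together with the event of Step 2, this forces
$\nu=\infty$, as in the deterministic case. Then \eqref{eq:ville} and \eqref{eq:loss}
give the stated bound for all $R$. The trajectory has finite length, so it converges
to a point of $\cZ$. Including the initialization, the total failure probability is at
most $\delta/2+\delta/4+\delta/8+\delta/8=\delta$. \qed

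\end{document}
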